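# The cost of medoid splits in metric random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medoid splits make random forests for metric-space responses fast by searching for the centre of each node among the observed responses only. The resulting criterion is known to converge to the CART criterion. This paper asks whether it also selects the same splits and gives equally accurate forests. The answer depends on the dimension $q$ of the response. On a manifold, the medoid and CART split points are asymptotically equivalent if and only if $q\le 2$. In dimension three the limit law involves a Brownian motion and two Poisson processes, and in higher dimension the rate drops from $n^{-1/3}$ to $n^{-1/q}$. For responses in a Hilbert space and one relevant covariate among $p$, we find the exact exponent of the worst-case pointwise risk of the best honest, balanced medoid forest. It is $\min\{2/3,\ 2(1+p/q)/(p+2)\}$, against $2/3$ for CART. For Gaussian functional responses, medoid forests therefore suffer the full curse of dimensionality.

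## 1. Introduction

We study what a random forest loses when the Fréchet means in its splitting criterion are replaced by medoids. The two criteria are close, but a tree uses a criterion only through its minimizer. Our emphasis is therefore on where the cuts fall and on the resulting prediction error.

Regression with responses in a metric space is commonly based on weighted Fréchet means (Petersen and Müller, 2019). Capitaine et al. (2019) and Qiu et al. (2022) adapted the random forest of Breiman (2001) to this setting, and Zhou (2026) gives rates and split-selection guarantees for a causal version. Since Fréchet means can be expensive, Bulté and Sørensen (2023) proposed to minimize over the observed responses when evaluating a split. Only the distance matrix is then needed. They showed that their criterion differs from the CART criterion by $o_P(1)$, proved consistency of the forest, and left rates open. Consistency is also known for medoids in clustering (Arias-Castro and Jiang, 2020). We know of no limit law for medoid splits, and of no lower bound that separates them from CART splits.

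Much more is known about CART with real responses. The split point has cube-root asymptotics (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Under structural conditions, greedy splitting adapts to sparsity, in that the rate depends on the number of relevant covariates only (Syrgkanis and Zampetakis, 2020). Xu et al. (2026) prove this for pointwise risk. We show that medoid splits can lose both properties, and determine by how much.

The cause is that $n$ points in dimension $q$ resolve distances only down to $n^{-1/q}$. A medoid split is drawn towards cuts whose child means happen to lie near observed responses. This competes with the usual $n^{-1/3}$ fluctuations, so the critical dimension is three. If the signal is smaller than $n^{-1/q}$, the children of all balanced splits in a large node have the same medoid, and these splits tie exactly. Breiman et al. (1984, Section 4.1) noted the analogous defect of the misclassification criterion. Here it decides the rate of the whole forest, whatever the leaf size, the number of trees or the tie-breaking rule.

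Section 2 defines the criteria and the forests. Section 3 gives the limit law of a medoid split, and Section 4 gives the risk exponent. Section 5 discusses the results, and the appendix contains the proofs.

## 2. Background

### 2.1. CART and medoid splits

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has a bounded density on $[0,1]^p$ and $Y$ takes values in a metric space $(\Omega,d)$. The regression function $m(x)$ minimizes $\mathbb E[d(\omega,Y)^2\mid X=x]$ over $\omega$. Write $\mathbf X=(X_1,\dots,X_n)$ and $\Omega_n=\{Y_1,\dots,Y_n\}$.

Splits are evaluated on a splitting sample $I\subset\{1,\dots,n\}$. For a cell $C$, let $I(C)=\{i\in I:X_i\in C\}$ and $N(C)=|I(C)|$. The split $(j,z)$ divides $C$ into $C_l=C\cap\{x^{(j)}\le z\}$ and $C_r=C\setminus C_l$. Its CART criterion is
$$
\mathrm{err}(j,z)=\frac1{N(C)}\min_{a,b\in\Omega}\Big\{\sum_{i\in I(C_l)}d(a,Y_i)^2+\sum_{i\in I(C_r)}d(b,Y_i)^2\Big\}.
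$$
The medoid criterion $\widetilde{\mathrm{err}}(j,z)$ of Bulté and Sørensen (2023) is the same expression with the minimum taken over $a,b\in\Omega_n$.

### 2.2. Trees and forests

A lower bound should not be an artefact of poor tuning, so we allow a wide class of algorithms. Fix $\alpha\in(0,1/5]$. A *growing scheme* has two ingredients.

1. A random variable $\xi$, independent of the data, selects a splitting sample $I$ with $|I|\le n/2$ and an estimation sample $I'$. These are nonempty and disjoint.
2. Each node $C$ has a finite ordered list of candidate splits. The list is any measurable function of $\xi$, $\mathbf X$ and the splits above $C$. Every candidate must leave in each child at least a fraction $\alpha$ of $I(C)$ and at least one point of $I'$. The list may also contain the option of stopping, scored with $C_l=C$.

The tree takes the first entry of the list that minimizes the criterion, and stops if the list is empty. This covers subsampling, feature subsampling, random splits, random tie-breaking, and limits on depth and leaf size. As in Wager and Athey (2018), we call such trees honest and balanced. The estimation responses do enter a medoid tree through $\Omega_n$, and our proofs account for this.

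Let $L(x)$ be the leaf containing $x$, and let the weights $w_i(x;\xi)$ be uniform on $\{i\in I':X_i\in L(x)\}$. The forest weights $w_i(x)$ are their average over any number of independent copies of $\xi$, or their expectation over $\xi$. The estimator $m_n(x)$ minimizes $\sum_iw_i(x)d(\omega,Y_i)^2$ over all of $\Omega$. Medoids are thus used only to choose the splits.

## 3. Location of a medoid split

In this section $\Omega$ is compact, and we split the root using all observations. Let $(\hat\jmath_n,\hat z_n)$ minimize $\mathrm{err}$ and let $(\tilde\jmath_n,\tilde z_n)$ minimize $\widetilde{\mathrm{err}}$. For $\theta=(j,z,a,b)$, define
$$
R(\theta)=\mathbb E\big[d(a,Y)^2\mathbf 1\{X^{(j)}\le z\}+d(b,Y)^2\mathbf 1\{X^{(j)}>z\}\big].
$$

**Assumption 1 (Unique population split).** $R$ has a unique minimizer $\theta_0=(j_0,z_0,a_0,b_0)$, and $0<z_0<1$.

Uniqueness forces $a_0\ne b_0$. We need a smooth structure only near these two points.

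**Assumption 2 (Local dimension $q$).** The points $a_0$ and $b_0$ have disjoint open neighbourhoods with charts onto open subsets of $\mathbb R^q$, in which they are the origins. In these charts the first two derivatives of $d(\cdot,y)^2$ exist and are bounded, uniformly over $y$ in the support of $Y$. The law of $Y$ has a continuous positive density in both charts.

On a compact Riemannian manifold, the derivative condition holds if the support of $Y$ avoids the cut loci of $a_0$ and $b_0$. The last assumption is the usual one for cube-root asymptotics. Put $D=d(a_0,Y)^2-d(b_0,Y)^2$.

**Assumption 3 (Nondegeneracy).** The function $R(j_0,\cdot)$ is twice continuously differentiable near its minimizer. Its Hessian there is positive definite, and the mixed derivatives between $z$ and $(a,b)$ are not all zero. The function $z\mapsto\mathbb E[D^2\mathbf 1\{X^{(j_0)}\le z\}]$ has a derivative $\sigma^2>0$ at $z_0$.

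There are no mixed derivatives between $a$ and $b$. After a linear change of each chart, the second-order Taylor term of $R$ at $(j_0,z_0+t,u_l,u_r)$ is therefore
$$
Q(t,u_l,u_r)=\kappa t^2+|u_l-tc_l|^2+|u_r-tc_r|^2,\qquad \kappa>0,\quad (c_l,c_r)\ne0.
$$
The vectors $c_l$ and $c_r$ are the velocities of the child means as the cut moves. As an example, let $X$ be uniform and let $Y=X^{(1)}e+U$, where $e\in\mathbb R^q$ is a unit vector and $U$ is independent and uniform on the unit ball. The assumptions then hold with $z_0=1/2$, $\kappa=1/4$ and $c_l=c_r=e/\sqrt8$.

Let $f_l,f_r$ be the densities of $Y$ at the origins of the normalized charts. Let $\Pi_l,\Pi_r$ be Poisson processes on $\mathbb R^q$ with these constant intensities, and let $W$ be a two-sided Brownian motion, all three independent. Define
$$
\Gamma(t)=\operatorname{dist}(tc_l,\Pi_l)^2+\operatorname{dist}(tc_r,\Pi_r)^2,
$$
and let $T_{\rm B}$, $T_{\rm BP}$ and $T_{\rm P}$ be the respective minimizers over $t\in\mathbb R$ of
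$$
\kappa t^2+\sigma W(t),\qquad \kappa t^2+\sigma W(t)+\Gamma(t),\qquad \kappa t^2+\Gamma(t).
$$

**Theorem 1.** Under Assumptions 1–3, these minimizers are almost surely unique, $\mathbb P[\hat\jmath_n=\tilde\jmath_n=j_0]\to1$, and $n^{1/3}(\hat z_n-z_0)\Rightarrow T_{\rm B}$. Moreover:

1. If $q\le2$, then $n^{1/3}(\tilde z_n-\hat z_n)\to0$ in probability.
2. If $q=3$, then $n^{1/3}(\hat z_n-z_0,\ \tilde z_n-z_0)\Rightarrow(T_{\rm B},T_{\rm BP})$, and $\mathbb P[T_{\rm B}\ne T_{\rm BP}]>0$.
3. If $q\ge4$, then $n^{1/q}(\tilde z_n-z_0)\Rightarrow T_{\rm P}$, and $T_{\rm P}\ne0$ almost surely.

The limit for $\hat z_n$ is the manifold version of the result of Banerjee and McKeague (2007). From dimension four on, that source of error is negligible for the medoid split. Its error is then determined by the few responses that fall nearest to $a_0$ and $b_0$.

## 4. Asymptotic theory for the forest

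A misplaced cut might be repaired by later cuts or by averaging over trees. We now show that the loss persists, even when there is no curvature. Let $\Omega$ be a closed convex subset of a separable Hilbert space $H$, not necessarily compact, so that $m_n(x)=\sum_iw_i(x)Y_i$. Let $\nu$ be the law of $Y$, translated to have mean zero.

**Assumption 4 (Dimension of the response).** We have $\int e^{c\|y\|}\,d\nu<\infty$ for some $c>0$, and one of the following holds.

- (a) $H=\mathbb R^q$, and $\nu$ has a continuous positive density on an open convex set of full measure.
- (b) $\nu$ is Gaussian with a covariance of infinite rank. We then put $q=\infty$.

Fix a measurable $h:H\to[-1,1]$ with $\int h\,d\nu=0$ and $v=\int y\,h(y)\,d\nu\ne0$. For $g:[0,1]^p\to[-1/2,1/2]$ with integral zero, let $\mathbb P_g$ give $(X,Y)$ the law
$$
\{1+g(x)h(y)\}\,dx\,d\nu(y).
$$
Then $X$ is uniform, $Y$ has law $\nu$, and $m(x)=g(x)v$. Under $\mathbb P_0$ the response is independent of the covariates.

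We first show that the leaves of a medoid tree do not react to a signal below the resolution of the sample. This holds at any depth.

**Theorem 2.** Let Assumption 4 hold. In case (a) suppose $q\ge3$, and in case (b) replace $q$ by any integer at least $3$. For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, every growing scheme, every $x$, and every $g$ with $\|g\|_\infty\le cn^{-1/q}$, the laws of $(\xi,\mathbf X,L(x))$ for the medoid tree under $\mathbb P_g$ and $\mathbb P_0$ are within $\varepsilon$ in total variation.

To compare risks we use a class on which greedy splitting should do well. Let $\mathcal G$ consist of the functions $g(x)=\varphi(x^{(J)})$ with integral zero, where $J\in\{1,\dots,p\}$ and $\varphi$ is absolutely continuous and monotone on either side of some point, and where
$$
\delta/2\le|\varphi'|\le\delta\quad\text{almost everywhere, for some }\delta\in[0,1/2].
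$$
Let $\hat{\mathcal R}_n(x)$ and $\tilde{\mathcal R}_n(x)$ be the infimum, over all growing schemes and all numbers of trees, of
$$
\sup_{g\in\mathcal G}\mathbb E_g\|m_n(x)-m(x)\|^2,
$$
for the CART and the medoid criterion respectively.

**Theorem 3.** Let Assumption 4 hold and let $p\ge2$. For every $x\in[0,1]^p$,
$$
\hat{\mathcal R}_n(x)=n^{-2/3+o(1)},\qquad
\tilde{\mathcal R}_n(x)=n^{-\beta+o(1)},\qquad
\beta=\min\Big\{\frac23,\ \frac{2(1+p/q)}{p+2}\Big\}.
$$
The rate for CART, and the rate for medoids when $q\le3$, are attained by the ordinary scheme that tries all balanced splits until $N(C)<n^{2/3}$.

The statement about CART is of a known kind (see Xu et al., 2026) and serves as the benchmark. Medoid splits lose a power of $n$ exactly when $(p-1)(q-3)>3$. This never happens for $q\le3$, and it happens for every $q\ge4$ once $p\ge5$. The table gives $\beta$ for the numbers of covariates used in the experiments of Bulté and Sørensen (2023).

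| | $q\le3$ | $q=5$ | $q=10$ | $q=100$ | $q=\infty$ |
|---|---|---|---|---|---|
| $p=2$ | 0.67 | 0.67 | 0.60 | 0.51 | 0.50 |
| $p=5$ | 0.67 | 0.57 | 0.43 | 0.30 | 0.29 |
| $p=10$ | 0.67 | 0.50 | 0.33 | 0.18 | 0.17 |
| $p=20$ | 0.67 | 0.45 | 0.27 | 0.11 | 0.09 |

For $q=\infty$ the exponent is $2/(p+2)$. A fixed grid of cubes, chosen without looking at the responses, attains the same exponent.

## 5. Discussion

Convergence of the medoid criterion to the CART criterion does not make the two procedures equivalent. They cut at the same place to first order only up to dimension two. They have the same risk exponent for every number of covariates only up to dimension three. This is compatible with the consistency theorem of Bulté and Sørensen (2023), and it identifies where the speed of their method has a price: weak signals, several covariates, and responses of high intrinsic dimension.

The loss comes from minimizing over the sample, and not from using the distance matrix. In a Hilbert space, the identity $\sum_i\|Y_i-\bar Y\|^2=(2N)^{-1}\sum_{i,k}d(Y_i,Y_k)^2$ computes the CART criterion from the same matrix. The pairwise-distance rule of Tsagkrasoulis and Montana (2017) is of this type. Theorem 3 supports using this identity for functional data and for quantile functions.

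Our forest results concern flat response spaces and honest, balanced trees, and we have not extended them to curved spaces. For $4\le q<\infty$ the exponent $\beta$ is attained by a scheme built for the purpose. For the ordinary scheme, our proofs only place the exponent between $2/q$ and $\beta$.

## Appendix A. Proofs

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, $g$, $x$ or the growing scheme.

### A.1. Statement of known results

We use Bernstein's inequality in the following form, which follows from Theorem 3.3 of Pinelis (1994).

**Theorem 4.** Let $Z_1,\dots,Z_N$ be independent centred random elements of a separable Hilbert space with $\sum_i\mathbb E\|Z_i\|^k\le k!\,b^2M^{k-2}/2$ for all $k\ge2$. Then
$$
\mathbb P\Big[\max_{k\le N}\|Z_1+\dots+Z_k\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2b^2+2Mt}\Big).
$$

The next theorem combines Theorem 3.2.2 of van der Vaart and Wellner (1996) with Lemma 2.6 of Kim and Pollard (1990).

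**Theorem 5.** (i) Let processes $M_n$ on $\mathbb R$ converge in law, uniformly on compact sets, to a continuous process $M$ with an almost surely unique minimizer. Then any tight sequence of minimizers of $M_n$ converges in law to that minimizer.

(ii) A continuous Gaussian process $M$ on $\mathbb R$ with $\operatorname{Var}[M(s)-M(t)]>0$ for $s\ne t$ almost surely has at most one minimizer.

Part (i) also holds jointly for two jointly convergent processes, as one sees by minimizing their sum over $\mathbb R^2$.

We also use the Landau–Kolmogorov inequality. For $k\ge2$ and a $C^k$ function $G$ on a half-line, it states that $\|G'\|_\infty\le K_k\|G\|_\infty^{1-1/k}\|G^{(k)}\|_\infty^{1/k}$.

### A.2. Limit law of the split

*Proof of Theorem 1.* Let $P$ be the law of $(X,Y)$, $P_n$ the empirical measure, and $R_n$ the empirical version of $R$. Put $\varrho=n^{-1/\max(3,q)}$. The first two steps follow Kim and Pollard (1990).

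**Expansion.** Define
$$
B_n(t)=(P_n-P)\big[D\,(\mathbf 1\{X^{(j_0)}\le z_0+t\}-\mathbf 1\{X^{(j_0)}\le z_0\})\big].
$$
For $\zeta=(t,u_l,u_r)$ near zero we claim that, uniformly in $\zeta$,
$$
R_n(j_0,z_0+t,u_l,u_r)-R_n(\theta_0)=Q(\zeta)+B_n(t)+o(|\zeta|^2)+|\zeta|\,O_P(n^{-1/2}).\tag{1}
$$
The expectation of the left side is $Q(\zeta)+o(|\zeta|^2)$. Its centred part is the sum of $B_n(t)$, the term
$$
(P_n-P)\big[\{d(u_l,Y)^2-d(a_0,Y)^2\}\mathbf 1\{X^{(j_0)}\le z_0+t\}\big],
$$
and a similar term for the right child. The displayed term is at most
$$
|u_l|\,\sup_{u,z}\big|(P_n-P)[\nabla_ud(u,Y)^2\,\mathbf 1\{X^{(j_0)}\le z\}]\big|
$$
in absolute value. By Assumption 2 this class of functions is bounded and has polynomial bracketing numbers. The supremum is therefore $O_P(n^{-1/2})$, which proves (1).

Since $D$ and the density of $X$ are bounded, the bracketing maximal inequality gives $\mathbb E\sup_{|t|\le r}|B_n(t)|\le K\sqrt{r/n}$ (van der Vaart, 1998, Corollary 19.35). Apply Markov's inequality on the shells $2^k<n^{1/3}|t|\le2^{k+1}$ and sum over $k$. For every $\varepsilon>0$ this yields
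$$
\sup_t\{|B_n(t)|-\varepsilon t^2\}=O_P(n^{-2/3}).\tag{2}
$$

**Localization.** Let $\theta_n$ be any random sequence with $R_n(\theta_n)\le R_n(\theta_0)+O_P(\varrho^2)$. The loss is Lipschitz in $(a,b)$ and $\Omega$ is compact, so $\sup|R_n-R|\to0$ in probability. As $R$ is continuous, Assumption 1 gives $\theta_n\to\theta_0$ in probability. By (1), (2) and positive definiteness of $Q$, the coordinates $\zeta_n$ of $\theta_n$ then satisfy
$$
c|\zeta_n|^2\le O_P(\varrho^2)+|\zeta_n|\,O_P(n^{-1/2}).
$$
Hence $|\zeta_n|=O_P(\varrho)$.

The two responses nearest to the origins of the charts have coordinates $O_P(n^{-1/q})$. Using them as $a$ and $b$ shows that $\widetilde{\mathrm{err}}(j_0,z_0+\varrho t_n)\le R_n(\theta_0)+O_P(\varrho^2)$ for every bounded random sequence $t_n$. It follows that $\tilde\jmath_n=j_0$ with probability tending to one and that $\tilde z_n-z_0=O_P(\varrho)$. It also follows that the medoids of the split $(j_0,z_0+\varrho t_n)$ have coordinates $O_P(\varrho)$.

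**The rescaled criteria.** Let $\Pi_{l,n},\Pi_{r,n}$ be the coordinates of the responses in the two charts, divided by $\varrho$. Define $\Gamma_n$ from them in the same way as $\Gamma$. The pair of responses minimizing $Q(\varrho t_n,\cdot,\cdot)$ also has coordinates $O_P(\varrho)$. At this pair and at the pair of medoids, the remainders in (1) are $o_P(\varrho^2)$. Thus, uniformly on compact sets,
$$
\varrho^{-2}\{\widetilde{\mathrm{err}}(j_0,z_0+\varrho t)-R_n(\theta_0)\}=\kappa t^2+\varrho^{-2}B_n(\varrho t)+\Gamma_n(t)+o_P(1).\tag{3}
$$
The same arguments apply to $\mathrm{err}$, with $n^{-1/3}$ in place of $\varrho$ and $0$ in place of $\Gamma_n$.

**Limits.** By Assumption 3, the covariances of $n^{2/3}B_n(n^{-1/3}t)$ converge to those of $\sigma W$. The functions indexing this empirical process are bounded by $Kn^{1/6}$, and a bracket covering $s\le t\le s'$ has squared $L_2$ size at most $K|s-s'|$. The process therefore converges to $\sigma W$ on compact sets (van der Vaart, 1998, Theorem 19.28).

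If $q\le2$, then $n\varrho^q\to\infty$. The rescaled samples become dense on compact sets, so $\Gamma_n\to0$ there. If $q\ge3$, then $n\varrho^q=1$. Continuity of the densities and disjointness of the charts give $(\Pi_{l,n},\Pi_{r,n})\Rightarrow(\Pi_l,\Pi_r)$, and hence $\Gamma_n\Rightarrow\Gamma$. If $q\ge4$, the term $\varrho^{-2}B_n(\varrho t)$ is $O_P((n\varrho^3)^{-1/2})=o_P(1)$ on compact sets.

For $q=3$ we need asymptotic independence. Fix $M$, and let $A_n$ be the union of the balls of radius $M\varrho$ about the two origins. Replace each observation with $Y_i\in A_n$ by an independent draw from $P(\cdot\mid Y\notin A_n)$. The modified sample is independent of the responses that fell in $A_n$. Only $O_P(1)$ observations change, so $n^{2/3}B_n$ changes by $O_P(n^{-1/3})$. Thus the Brownian and Poisson limits hold jointly and are independent.

**Minimizers.** The three limit processes are continuous and tend to infinity with $|t|$. Theorem 5(ii), applied conditionally on $\Gamma$, shows that $T_{\rm B}$ and $T_{\rm BP}$ are unique. For a fixed pair $(u_l,u_r)$, the function $Q(\cdot,u_l,u_r)$ is minimized only at
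$$
t=\frac{\langle u_l,c_l\rangle+\langle u_r,c_r\rangle}{\kappa+|c_l|^2+|c_r|^2},\tag{4}
$$
and its minimum is a positive definite quadratic form in the pair. A nonzero polynomial in distinct Poisson points almost surely does not vanish. Hence distinct pairs in $\Pi_l\times\Pi_r$ have distinct minima, and (4) is never zero. So $T_{\rm P}$ is unique and nonzero. All the stated limits now follow from (3) and Theorem 5(i).

Finally, condition on $\Gamma$. For each $\varepsilon>0$, the event that $\sigma|W(t)|\le\varepsilon(1+t^2)$ for all $t$ has positive probability. For small $\varepsilon$, it forces $|T_{\rm B}|<|T_{\rm P}|/2$ and $|T_{\rm BP}-T_{\rm P}|<|T_{\rm P}|/2$. Hence $\mathbb P[T_{\rm B}\ne T_{\rm BP}]>0$. ∎

### A.3. Signals below the resolution of the sample

From now on Assumption 4 holds. Let $p_l,p_r$ be the fractions of $I(C)$ in the two children, $\bar Y_l,\bar Y_r$ their mean responses, and $\hat V(C)$ the empirical variance in $C$. Then
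$$
\begin{aligned}
\mathrm{err}&=\hat V(C)-p_lp_r\|\bar Y_l-\bar Y_r\|^2,\\
\widetilde{\mathrm{err}}&=\mathrm{err}+p_l\operatorname{dist}(\bar Y_l,\Omega_n)^2+p_r\operatorname{dist}(\bar Y_r,\Omega_n)^2.
\end{aligned}\tag{5}
$$
In particular, the medoid of a child is the point of $\Omega_n$ nearest to its mean.

For $y\in H$, let $\gamma(y)$ be the distance from $y$ to the second nearest sample point minus the distance to the nearest. All points at distance less than $\gamma(y)/2$ from $y$ have the same nearest sample point. We start by bounding this gap from below.

The regression function takes values in the segment $S=\{tv:|t|\le1/2\}$. In case (a), $S$ lies in the open convex set of Assumption 4, because $tv$ is the mean of the probability measure $(1+th)\,d\nu$.

**Lemma 1.** Let $Y_1,\dots,Y_s$, $s\ge2$, be independent, with $\nu$-densities in $[1/2,3/2]$. In case (a) let $y\in S$. In case (b) let $y=0$ and replace $q$ by any integer at least $3$. Then, uniformly in $y$, $s$ and $t>0$,
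$$
\mathbb P[\gamma(y)\le t]\le Ks^{1/q}t+e^{-cs}.
$$

*Proof.* Let $F(u)=\nu\{\|\cdot-y\|\le u\}$. We first show that for some $u_0>0$, the function $F^{1/q}$ is Lipschitz on $[0,2u_0]$ and $F(u_0)\ge c$. In case (a) this follows from the bounds $F'(u)\le Ku^{q-1}$ and $F(u)\ge cu^q$, valid for small $u$.

In case (b), let $G$ be the distribution function of $\|Y\|^2$ and let $\lambda_j>0$ be the eigenvalues of the covariance. The characteristic function of $\|Y\|^2$ has modulus $\prod_j(1+4\lambda_j^2t^2)^{-1/4}$, which decays faster than any power. So $G$ is smooth on $\mathbb R$ with bounded derivatives. The Landau–Kolmogorov inequality on $(-\infty,u]$ gives $G'(u)\le KG(u)^{1-1/q}$. The claim follows because $F(u)=G(u^2)$ and a centred Gaussian law charges every ball about zero.

We may assume $s^{1/q}t\le u_0$, since the bound is otherwise trivial. The probability that no sample point is within $u_0$ of $y$ is at most $e^{-cs}$. Summing over the indices of the two nearest points bounds the remaining probability by
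$$
\frac94s^2\int_0^{u_0}\{F(u+t)-F(u)\}\{1-F(u)/2\}^{s-2}\,dF(u).
$$
Substitute $w=sF(u)$ and use the Lipschitz property. The last expression is then at most
$$
K\int_0^\infty\big\{(w^{1/q}+Ks^{1/q}t)^q-w\big\}e^{-w/2}\,dw\le Ks^{1/q}t.\qquad∎
$$

A small node sees the other responses only as an unordered set. The next lemma shows that this set carries little information. Its proof follows the treatment of permutation mixtures by Han and Niles-Weed (2024), with an inequality of the type found in Gopalan and Yehudayoff (2014).

**Lemma 2.** Let $Y_1,\dots,Y_s$ be independent with $\nu$-densities $1+a_ih$. Let $\Lambda$ be the likelihood ratio of the unordered sample with respect to an unordered i.i.d. sample from $\nu$. With $b^2=(\sum_ia_i)^2+\sum_ia_i^2$,
$$
\mathbb E_0\Lambda^2\le\sum_{k=0}^s(e^3b^2/s)^k.
$$

*Proof.* We may assume $b>0$. Let $e_k$ be the $k$th elementary symmetric polynomial. Averaging $\prod_i\{1+a_ih(Y_i)\}$ over permutations of the responses gives
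$$
\Lambda=\sum_k\binom sk^{-1}e_k(a)\,e_k(h(Y_1),\dots,h(Y_s)).
$$
The terms are orthogonal under $\nu^{\otimes s}$ and $|h|\le1$, so $\mathbb E_0\Lambda^2\le\sum_k\binom sk^{-1}e_k(a)^2$.

For complex $z$ we have $|1+a_iz|^2\le\exp(2a_i\operatorname{Re}z+a_i^2|z|^2)$. Hence $|\prod_i(1+a_iz)|\le\exp(b|z|+b^2|z|^2/2)$. For $k\ge1$, Cauchy's estimate on the circle $|z|=\sqrt k/b$ gives $e_k(a)^2\le(e^3b^2/k)^k$. We conclude with $\binom sk\ge(s/k)^k$. ∎

*Proof of Theorem 2.* Put
$$
r=c_0n^{-1/q},\qquad N_0=A/r^2,\qquad \delta=c_1n^{-1/q},
$$
and suppose $\|g\|_\infty\le\delta$. We choose $c_0$ small, then $A$ large, then $c_1$ small. Consider a modified tree that takes the first entry of the list at every node with $N(C)>N_0$, and uses the medoid criterion at all other nodes. Let $L^\circ(x)$ be its leaf containing $x$.

**Large nodes.** Condition on $(\xi,\mathbf X)$. The nodes with $N(C)>N_0$ on the path to $L^\circ(x)$, and their lists, are then fixed. The responses are independent, with densities in $[1/2,3/2]$ and means of norm at most $\delta\|v\|\le r/2$.

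In a node with $N$ splitting points, each candidate child consists of the first or last $k\ge\alpha N$ points in one of $p$ orderings. By Theorem 4, the probability that the node or some candidate child has a mean of norm greater than $r$ is at most $4p\exp(-cNr^2)$. Along the path, $N$ is multiplied by at most $1-\alpha$ at each step. The total probability over the large nodes is therefore at most
$$
4p\sum_{k\ge0}\exp\{-cA(1-\alpha)^{-k}\},
$$
which is below $\varepsilon/5$ for large $A$. By Lemma 1, $\mathbb P_g[\gamma(0)\le2r]\le Kc_0+e^{-cn}\le\varepsilon/5$.

Outside these two events, all candidate children in the large nodes have the same medoid, namely the response nearest to zero. All entries of each list then have the same score, and the medoid tree takes the first one. By induction along the path,
$$
\mathbb P_g[L(x)\ne L^\circ(x)]\le2\varepsilon/5.\tag{6}
$$
This includes the case $g=0$.

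**Small nodes.** Let $I_0=I(C)$ for the first node $C$ on the modified path with $N(C)\le N_0$, and let $I_0=\emptyset$ if there is none. This set is a function of $(\xi,\mathbf X)$. The leaf $L^\circ(x)$ is determined by $(\xi,\mathbf X)$, the responses $(Y_i)_{i\in I_0}$, and the unordered collection of the other $s=n-|I_0|$ responses.

Apply Lemma 2 with $a_i=g(X_i)$, $i\notin I_0$. Given $(\xi,\mathbf X)$, the likelihood ratio of these data under $\mathbb P_g$ against $\mathbb P_0$ has second moment at most
$$
(1+\delta^2)^{N_0}\sum_{k=0}^s(e^3b^2/s)^k.\tag{7}
$$
The first factor is at most $\exp(Ac_1^2/c_0^2)$. Since $q\ge3$, we have $N_0=o(n)$ and $s\ge n/2$ for large $n$. Moreover,
$$
b^2\le2\Big(\sum_{i=1}^ng(X_i)\Big)^2+2N_0^2\delta^2+n\delta^2.
$$
The $g(X_i)$ are i.i.d. and centred, so $\mathbb E[b^2/s]\le6\delta^2+4N_0^2\delta^2/n\to0$. The sum in (7) thus tends to one in probability, uniformly in $g$, $x$ and the scheme.

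Total variation is at most $\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$ for a likelihood ratio $\Lambda$. For small $c_1$ and large $n$, the two laws of $(\xi,\mathbf X,L^\circ(x))$ are therefore within $\varepsilon/5$. Together with (6) under both measures, this proves the theorem. ∎

### A.4. Lower bounds for the risk

Define a probability measure on $[0,1]^p$ by $\mu_g(V)=\mathbb E_g\sum_iw_i(x;\xi)\mathbf 1\{X_i\in V\}$. We first show that the presence of the estimation responses in $\Omega_n$ has little effect on the mean of the forest.

**Lemma 3.** For a medoid forest, uniformly in $g$, $x$ and the growing scheme,
$$
\Big\|\mathbb E_gm_n(x)-v\int g\,d\mu_g\Big\|\le K\sqrt{\log n/n}.
$$

*Proof.* It suffices to treat one tree. Condition on $(\xi,\mathbf X)$, and let $\psi_i=1+g(X_i)h$ be the density of $Y_i$. For $i\in I'$ and $k\notin I\cup\{i\}$, put
$$
Z_{ik}=\{Y_k-m(X_i)\}\,\frac{\psi_i(Y_k)\psi_k(Y_i)}{\psi_k(Y_k)\psi_i(Y_i)}.
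$$
The weight $w_i=w_i(x;\xi)$ is a symmetric function of the responses outside $I$. Interchanging the integration variables $y_i$ and $y_k$ therefore gives
$$
\mathbb E_g[w_i\{Y_i-m(X_i)\}]=\mathbb E_g[w_iZ_{ik}].
$$
Let $\bar Z_i$ be the average of $Z_{ik}$ over $k$, which has at least $n/2-1$ terms. Given $Y_i$, the terms are independent and centred, and $\|Z_{ik}\|\le9(\|Y_k\|+\|v\|)$. The weights sum to one, so Theorem 4 and a union bound give
$$
\Big\|\mathbb E_g\sum_iw_i\{Y_i-m(X_i)\}\Big\|\le\mathbb E_g\max_{i\in I'}\|\bar Z_i\|\le K\sqrt{\log n/n}.\qquad∎
$$

*Proof of the lower bounds in Theorem 3.* The bound $cn^{-2/3}$ holds for every estimator. Let $\varphi_0(u)=\frac38(u-\frac12)$. Obtain $\varphi_1$ by adding $\frac18(n^{-1/3}-|u-x^{(1)}|)_+$ and recentring. With $J=1$, both functions define elements of $\mathcal G$. They differ by at least $cn^{-1/3}$ at $x$, and the $\chi^2$ divergence for one observation is at most $K/n$. The two-point method (Tsybakov, 2009, Theorem 2.2) gives the claim.

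It remains to bound the risk of a medoid forest below by $cn^{-2(1+p/q)/(p+2)}$, with $q$ as in Theorem 2. In case (b) we then let $q\to\infty$.

Apply Theorem 2 with $\varepsilon=1/(4p)$, and let $\delta=cn^{-1/q}$ be its threshold. The tree weights are functions of $(\xi,\mathbf X,L(x))$, so
$$
\sup_V|\mu_g(V)-\mu_0(V)|\le1/(4p)\qquad\text{whenever }\|g\|_\infty\le\delta.\tag{8}
$$
Put $\lambda=(n\delta^2)^{-1/(p+2)}$ and $\tau=\delta\lambda$. Then $\lambda\to0$ polynomially, $n\tau^2\lambda^p=1$, and $\tau^2$ is of order $n^{-2(1+p/q)/(p+2)}$. The error in Lemma 3 is $o(\tau)$. Let $V=\{u\in[0,1]^p:\|u-x\|_\infty\le\lambda\}$, with volume $|V|\le(2\lambda)^p$.

**Concentrated weights.** Suppose $\mu_0(V)\ge1/2$, and take $g=\tau(\mathbf 1_V-|V|)$. By (8), $\int g\,d\mu_g\ge\tau/4$ for large $n$, so $\|\mathbb E_gm_n(x)\|\ge c\tau$. The likelihood ratio of the whole sample under $\mathbb P_g$ against $\mathbb P_0$ has second moment at most $(1+\tau^2|V|)^n\le\exp(2^p)$. The Cauchy–Schwarz inequality gives $\mathbb E_0\|m_n(x)\|^2\ge c\tau^2$. This is the risk at the zero function, which belongs to $\mathcal G$.

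**Spread weights.** Otherwise, some coordinate $J$ satisfies $\mu_0\{u:|u^{(J)}-x^{(J)}|>\lambda\}\ge1/(2p)$. Let $g\in\mathcal G$ be the centred version of $u\mapsto\delta|u^{(J)}-x^{(J)}|$. By (8),
$$
\int g\,d\mu_g-g(x)=\delta\int|u^{(J)}-x^{(J)}|\,d\mu_g(u)\ge\frac{\tau}{4p}.
$$
By Lemma 3, the squared bias under $\mathbb P_g$ is at least $c\tau^2$. ∎

### A.5. Upper bounds for the risk

*Proof of the upper bounds in Theorem 3.* Take $|I|=|I'|=s=\lfloor n/2\rfloor$. By Jensen's inequality it suffices to treat one tree. We write $\lesssim$ for inequality up to a constant times a power of $\log n$. For a box $C$, let $|C|$ be its volume and $m_C$ the average of $m$ over $C$. Let $g\in\mathcal G$ have parameters $J$ and $\delta$.

**A good event.** We use uniform concentration over boxes, in the manner of Wager and Walther (2015). With probability $1-O(n^{-4})$, every box $C$ satisfies
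$$
\Big\|\sum_{i\in I}\mathbf 1\{X_i\in C\}(1,Y_i)-s|C|(1,m_C)\Big\|\le K\big(\sqrt{n|C|\log n}+\log n\big),
$$
and the same holds for $I'$. To see this, apply Theorem 4 to the centred vectors $\mathbf 1\{X_i\in C\}(1,\|Y_i\|,Y_i)$, with $b^2=Kn|C|$, for the polynomially many boxes with corners on a grid of mesh $1/n$. Any other box lies between two such boxes whose volumes differ by at most $2p/n$. The first two coordinates bound the contribution of the points between them.

On this event, consider a box for which $n|C|$ or $N(C)$ exceeds a fixed positive power of $n$. It contains $(1+o(1))s|C|$ points of each sample, and both sample means are within $K\sqrt{\log n/(n|C|)}$ of $m_C$.

In case (a), put $\rho=K(\log n/n)^{1/q}$. The density of $\nu$ is bounded below near $S$. Covering $S$ by balls of radius $\rho/2$ shows that every point of $S$ is within $\rho$ of $\Omega_n$, with probability $1-O(n^{-4})$. We add this to the good event. Since $\mathbb E\max_i\|Y_i\|^4=O(n)$, the complement of the good event contributes $O(n^{-3/2})$ to the risk. We work on the good event from now on.

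**Selection of the coordinate.** The *quarter cuts* of a cell along a coordinate are the cuts at $1/4$, $1/2$ and $3/4$ of its side. Let $C$ be a node with $N(C)\ge n^{2/3}$ and with side $\ell$ along $J$. Its quarter cuts are valid candidates, because $\alpha<1/4$. Suppose its list contains those along $J$, or splits that divide $I(C)$ in the same way. Let $\eta=K\sqrt{\log n/N(C)}$ bound the errors of the means of all candidate children.

On one half of the side, $\varphi$ is monotone. The averages of $m$ over two adjacent quarters of $C$ therefore differ by at least $\delta\ell\|v\|/8$. The differences $m_{C_l}-m_{C_r}$ for the three quarter cuts are fixed linear functions of the four quarter averages, and they all vanish only when these averages are equal. So one of the cuts has $\|m_{C_l}-m_{C_r}\|\ge c\delta\ell$.

A split along any other coordinate has $m_{C_l}=m_{C_r}=m_C$, so that $p_lp_r\|\bar Y_l-\bar Y_r\|^2\le\eta^2$. In case (a), (5) gives $0\le\widetilde{\mathrm{err}}-\mathrm{err}\le(\eta+\rho)^2$ for every candidate. Comparing the selected split with the best quarter cut, we find that
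$$
\text{if the selected split is not along }J,\text{ then }\ \delta\ell\le K(\eta+\rho).\tag{9}
$$
For CART, (9) holds with $\rho=0$ in both cases (a) and (b).

**The ordinary scheme.** List all valid splits at observed covariate values, as long as $N(C)\ge n^{2/3}$. The leaf $L(x)$ then has between $\alpha n^{2/3}$ and $n^{2/3}$ splitting points. If all splits above it are along $J$, it is a slab of width at most $Kn^{-1/3}$. Otherwise (9) applies to one of its ancestors. In both cases
$$
\|m_n(x)-m(x)\|\lesssim n^{-1/3}+\rho.
$$
This proves the bound for CART, and for medoids when $q\le3$. For $4\le q<\infty$ it gives risk $\lesssim n^{-2/q}$.

**Medoids with $q=\infty$.** At each node list only the midpoint cut of a longest side, until all sides are at most $\lambda=n^{-1/(p+2)}$. Here and below, invalid candidates are discarded, which never happens on the good event. The squared error is $\lesssim\lambda^2+(n\lambda^p)^{-1}\lesssim n^{-2/(p+2)}$.

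**Medoids with $4\le q<\infty$.** At the root, list all $3p$ quarter cuts. Do the same at its children, but put last the cuts along the coordinate used at the root. If the two splits on a path use the same coordinate, keep halving along that coordinate until the side is at most $n^{-1/3}$. Otherwise, halve a longest side until all sides are at most $\lambda=n^{-(1-2/q)/(p+2)}$. There are three possibilities on the path to $x$.

1. Both splits are along $J$. The squared error is then $\lesssim n^{-2/3}$. By (9), this is the only possibility unless $\delta\le K\rho$.

2. The splits use different coordinates. The squared error is then $\lesssim\rho^2\lambda^2+(n\lambda^p)^{-1}\lesssim n^{-2(1+p/q)/(p+2)}$.

3. Both splits are along some $j\ne J$. The squared error is then $\lesssim\rho^2$.

We bound the probability of the third possibility. Let $C$ be the node of the second split. Both child means of this split are within $\eta\le K\sqrt{\log n/n}$ of $m_C$. Suppose $\gamma(m_C)>2\eta$. The two children then have a common medoid. Every other candidate scores at least as well, since it can use this point for both of its children. As the cuts along $j$ are listed last and $p\ge2$, the split would not have been selected.

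Hence $\gamma(m_C)\le2\eta$ for one of the $6p$ possible cells $C$. By Lemma 1, this has probability $\lesssim n^{1/q-1/2}$. The contribution to the risk is therefore $\lesssim n^{-1/q-1/2}$. Finally,
$$
\frac1q+\frac12-\frac{2(1+p/q)}{p+2}=\frac{p-2}{p+2}\Big(\frac12-\frac1q\Big)\ge0,
$$
so the total risk is $\lesssim n^{-\beta}$. ∎
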